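# Optimal Certified Robustness for $\alpha$-Smoothed Regression via Spherical Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized $\alpha$-smoothing defends a regression model by returning a trimmed mean of its outputs under Gaussian noise. The existing certificate uses one number per output, the probability of landing in the accepted region. We determine how much more can be certified for the same predictor. The relevant information is the output distribution on each sphere centered at the input, and the worst case is a rearrangement of the model into nested spherical caps. The resulting $\ell_p$ radius is never smaller than the existing one. It can exceed, by an unbounded factor, every radius derived from the overall output distribution and its gradients. For finite-precision outputs, one algorithm approaches this radius on every model with a number of queries independent of the input dimension $d$. Conversely, there is no model on which a sound, rotation-invariant certifier can do better with $o(\sqrt d)$ queries in independent random directions, even if it chooses the noise levels adaptively. The threshold $\sqrt d$ is sharp.

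## 1 Introduction

Randomized smoothing provides robustness guarantees for models that are too large to verify directly [6]. Miri Rekavandi, Farokhi, Ohrimenko and Rubinstein [12] brought it to regression with unbounded outputs by aggregating $n$ noisy evaluations with an $\alpha$-trimmed mean. Their main theorem turns the probability that one evaluation is acceptable into a certified radius. It ignores where the outputs fall, so it can certify nothing even when the smoothed model is very stable. Other certificates use quantiles [5], distribution functions [9], several noise distributions [7, 10], or variances and gradients [13, 15]. These works fix a list of statistics in advance, which leaves open whether another list would do better.

In this paper, we settle this question for high-dimensional inputs. We first strengthen the main theorem of [12] without changing the predictor or restricting the model (Theorem 2). We then estimate the new certificate with a dimension-free number of queries (Theorem 3). Finally, we show that it is optimal for each individual model among rotation-invariant certifiers that use $o(\sqrt d)$ independent random directions (Theorem 4). This is the regime of the benchmark in [12], which uses 100 samples with $\sqrt d\approx1100$.

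## 2 Preliminaries

A base model is a measurable, possibly randomized map $\mathbf f:\mathbb R^d\to\mathbb R^t$ with $d\ge2$. We fix an input $\mathbf x$, a noise level $\sigma>0$, a norm $\ell_p$ with $2\le p\le\infty$, and a probability $0<P<1$. The accepted region of output $i$ is a closed interval $N_i$ with endpoints $a_i\le b_i$, one of which may be infinite. We write $\Phi$ for the standard Gaussian CDF, with $\Phi^{-1}(u)=\infty$ for $u\ge1$, and $I_q(\cdot,\cdot)$ for the regularized incomplete beta function.

The noise is $\mathbf e=\sigma\mathbf Z$ with $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$. We decompose $\mathbf Z=R\boldsymbol\theta$, where $R=\|\mathbf Z\|_2$ and $\boldsymbol\theta$ is uniform on the unit sphere and independent of $R$. The CDF of the coordinate $\theta_1$ is denoted by $G$. Finally, $L_r(z)=e^{rz-r^2/2}$ and $\boldsymbol\delta_r=(\sigma r,0,\dots,0)$.

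**Threat model.** As in [12], the defender can only evaluate the model. The attacker knows the model and the defense, and chooses a perturbation $\boldsymbol\delta$ before the noise is drawn.

**Randomized $\alpha$-smoothing.** Let $k=[\alpha n]$ be the integer nearest to $\alpha n$, and assume $2k<n$. The trimmed mean $T$ of $n$ numbers is their average after the $k$ smallest and $k$ largest have been removed. The smoothed model is
$$\mathbf g_\alpha(\mathbf x)_i=T\big(\mathbf f(\mathbf x+\mathbf e^1)_i,\dots,\mathbf f(\mathbf x+\mathbf e^n)_i\big),$$
with independent noise vectors $\mathbf e^j$. For a law $\nu$ on $\mathbb R^t$ and independent $\mathbf Y^j\sim\nu$, put
$$\mathrm{Fail}(\nu)=\max_i\ \mathbb P\{T(Y_i^1,\dots,Y_i^n)\notin N_i\}.$$
The law of $\mathbf f(\mathbf x+\boldsymbol\delta+\mathbf e)$ is denoted by $\nu_{\mathbf f,\boldsymbol\delta}$, and the clean law by $\mu=\nu_{\mathbf f,\mathbf 0}$.

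## 3 Method

### 3.1 Certified Regression

We use the notion of robustness of [11, 12].

**Definition 1.** *(Probabilistic Robustness). The model $\mathbf g_\alpha$ is robust with radius $\epsilon$ if $\mathrm{Fail}(\nu_{\mathbf f,\boldsymbol\delta})\le1-P$ whenever $\|\boldsymbol\delta\|_p\le\epsilon$. The supremum of such radii is $\epsilon_{\rm true}(\mathbf f)$, taken to be $0$ if there are none.*

A reported radius of $0$ means abstention. The result to be improved is the following.

**Theorem 1.** *(Certification from Acceptance Probabilities) [12, Theorem 3]. Let $I^{-1}_{n,\alpha}$ be the inverse of $q\mapsto I_q(n-k,k+1)$. If $\mathbb P\{\mathbf f(\mathbf x+\mathbf e)_i\in N_i\}\ge\underline{p_{A_i}}\ge I^{-1}_{n,\alpha}(P)$ for all $i$, then $\mathbf g_\alpha$ is robust with radius*
$$\min_i\ \sigma d^{\frac1p-\frac12}\Big(\Phi^{-1}(\underline{p_{A_i}})-\Phi^{-1}\big(I^{-1}_{n,\alpha}(P)\big)\Big).\tag{1}$$

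Our certificates bound the failure probability at $\ell_2$ distance $\sigma r$ by a function $c(r)$. We convert such a function into a radius by
$$\mathrm{rad}_P[c]=\sigma d^{\frac1p-\frac12}\sup\{r\ge0:\ c(s)\le1-P\text{ for all }0<s\le r\}.\tag{2}$$
If this radius is positive, it satisfies Definition 1. Indeed, $\|\boldsymbol\delta\|_2\le d^{1/2-1/p}\|\boldsymbol\delta\|_p$, and the failure probability is continuous in $\boldsymbol\delta$.

### 3.2 Rearrangement in Regression

The *spherical profile* of $\mathbf f$ is the family of laws
$$\pi(A\mid\rho)=\mathbb P\{\mathbf f(\mathbf x+\sigma\rho\boldsymbol\theta)\in A\},\qquad\rho\ge0.$$
We write $\mathbf f'\equiv\mathbf f$ if the two models have the same profile. For a Borel set $A\subseteq\mathbb R^t$, define
$$\lambda_r(A)=\mathbb E\big\{L_r(Z_1)\,\mathbf 1\{G(\theta_1)\le\pi(A\mid R)\}\big\}.\tag{3}$$
This is the probability of $A$ under the attack $\boldsymbol\delta_r$ when, on every sphere, the inputs mapped into $A$ form a cap facing away from the attack. The next two propositions are proved in Appendix A.

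**Proposition 1.** *(Certification of the Base Model). If $\mathbf f'\equiv\mathbf f$ and $\|\boldsymbol\delta\|_2=\sigma r$, then for every Borel set $A$,*
$$\nu_{\mathbf f',\boldsymbol\delta}(A)\ \ge\ \lambda_r(A)\ \ge\ \Phi\big(\Phi^{-1}(\mu(A))-r\big).\tag{4}$$

A trimmed mean depends on many events at once, so we also need to know when these bounds can be attained together.

**Proposition 2.** *(Reachable Output Laws).*

*(i) For every Borel function $h:\mathbb R^t\to\mathbb R$ there is a model $\mathbf f_h\equiv\mathbf f$ such that $\nu_{\mathbf f_h,\boldsymbol\delta_r}(A)=\lambda_r(A)$ for all $r$ and all sets $A$ of the form $\{h\le y\}$ or $\{h<y\}$.*

*(ii) Let $\mathbf f$ take values in a finite set $\mathcal Y$, and let $\omega\ge0$. If a law $\nu$ on $\mathcal Y$ satisfies $\nu(A)\ge\lambda_r(A)-\omega$ for all $A\subseteq\mathcal Y$, then some $\mathbf f'\equiv\mathbf f$ satisfies $\mathrm{TV}(\nu_{\mathbf f',\boldsymbol\delta_r},\nu)\le\omega$.*

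### 3.3 Certified Regression Against $\ell_p$ Attack

The worst failure probability compatible with the profile, and the corresponding radius, are
$$w(r)=\sup\{\mathrm{Fail}(\nu_{\mathbf f',\boldsymbol\delta}):\ \mathbf f'\equiv\mathbf f,\ \|\boldsymbol\delta\|_2=\sigma r\},\qquad\epsilon^*_P(\mathbf f)=\mathrm{rad}_P[w].$$
By Proposition 2(i), the functions
$$H^+_{r,i}(y)=\lambda_r(\{Y_i\le y\}),\qquad H^-_{r,i}(y)=1-\lambda_r(\{Y_i>y\})$$
are CDFs. Let $u_i(r)$ be the probability that the trimmed mean of $n$ independent draws from $H^+_{r,i}$ exceeds $b_i$. Let $v_i(r)$ be the probability that the trimmed mean of $n$ independent draws from $H^-_{r,i}$ is below $a_i$. With $q_i(r)=\lambda_r(\{Y_i\in N_i\})$, set
$$c(r)=\max_i\ \min\big\{u_i(r)+v_i(r),\ 1-I_{q_i(r)}(n-k,k+1)\big\}.\tag{5}$$
Our certificate is as follows (proof in Appendix B).

**Theorem 2.** *(Certification of $\mathbf g_\alpha$ Against $\ell_p$ Attack). For every base model, bounded or not, and all $n$ and $\alpha$ with $2k<n$:*

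*(a) $w\le c$, so $\mathrm{rad}_P[c]$ is a valid certified radius. Under the hypotheses of Theorem 1, it is at least (1).*

*(b) $c\le2w$. If every $N_i$ is a half-line, then $c=w$.*

*(c) If $\mathbf f$ takes values in a finite set $\mathcal Y$, then*
$$w(r)=\max\{\mathrm{Fail}(\nu):\ \nu\text{ is a law on }\mathcal Y,\ \nu(A)\ge\lambda_r(A)\text{ for all }A\subseteq\mathcal Y\}.\tag{6}$$

*(d) $\epsilon^*_P(\mathbf f)=\inf_{\mathbf f'\equiv\mathbf f}\epsilon_{\rm true}(\mathbf f')$.*

The first term in (5) does not require the individual evaluations to be acceptable, since errors on opposite sides of $N_i$ can cancel. A simpler, weaker bound follows by ignoring the length of the noise.

**Corollary 1.** *(Certification from Quantiles). Let $Q_i$ be the quantile function of $\mathbf f(\mathbf x+\mathbf e)_i$, and let $W_1,\dots,W_n$ be independent standard Gaussians. Then*
$$u_i(r)\le\mathbb P\big\{T\big((Q_i(\Phi(W_j+r)))_j\big)>b_i\big\},\qquad v_i(r)\le\mathbb P\big\{T\big((Q_i(\Phi(W_j-r)))_j\big)<a_i\big\}.$$

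*Proof.* By the second inequality in (4), $H^+_{r,i}$ is stochastically below the law of $Q_i(\Phi(W_1+r))$, and $H^-_{r,i}$ is stochastically above the law of $Q_i(\Phi(W_1-r))$. The function $T$ is nondecreasing in each argument. □

### 3.4 Optimality of the Certificate

The profile can vary arbitrarily with $\rho$, but $\lambda_r$ can still be estimated uniformly over all models. Algorithm 1 does so by placing several queries on each of several random spheres.

---

**Algorithm 1: Certification of $\mathbf g_\alpha$ at $\mathbf x$.**

**Input:** a Borel set $\mathcal Y$ containing the range of $\mathbf f$ (possibly $\mathbb R^t$), a finite family $\mathcal A$ of Borel subsets of $\mathcal Y$, an integer $M$, and $\beta\in(0,1)$.

1. Draw independent copies $R_1,\dots,R_M$ of $R$.
2. For each $l$, evaluate $\mathbf f(\mathbf x+\sigma R_l\boldsymbol\theta)$ in $M$ independent uniform directions. Let $\hat\pi_l(A)$ be the fraction of these outputs that lie in $A$.
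3. Set $\tau=\sqrt{\ln(4M|\mathcal A|/\beta)/(2M)}$ and $\eta=2\tau+1/M$. For $A\in\mathcal A$ and $r>0$, set
$$\hat J_A(z)=\frac1M\sum_{l}\big(\hat\pi_l(A)-G(z/R_l)\big)_+,\qquad\hat\lambda_r(A)=\int_{\mathbb R} L_r'(z)\big(\hat J_A(z)-\eta\big)_+\,dz.$$
4. Let $\hat c(r)$ be the supremum of $\mathrm{Fail}(\nu)$ over laws on $\mathcal Y$ with $\nu(A)\ge\hat\lambda_r(A)$ for all $A\in\mathcal A$. If there is no such law, let $\hat c(r)=1$.

**Output:** $\hat\epsilon=\mathrm{rad}_P[\hat c]$.

---

**Theorem 3.** *(Dimension-Free Estimation). Let $\omega_r=\Phi(\Phi^{-1}(2\eta)+r)$. For every base model, with probability at least $1-\beta$, the following hold for all $r>0$.*

*(a) $w(r)\le\hat c(r)$. Hence $\hat\epsilon\le\epsilon^*_P(\mathbf f)\le\epsilon_{\rm true}(\mathbf f)$.*

*(b) If $\mathcal Y$ is finite and $\mathcal A$ consists of all its subsets, then $\hat c(r)\le w(r)+n\omega_r$.*

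*(c) If $\mathcal Y$ is finite and $\mathcal A$ contains all its subsets of the form $\{Y_i\le y\}$ or $\{Y_i>y\}$, then $\hat c(r)\le\max_i(u_i(r)+v_i(r))+2n\omega_r$.*

The proof is in Appendix C. In case (c), at most $2t|\mathcal Y|$ sets are needed, so the number of queries grows only polylogarithmically with $|\mathcal Y|$. We now compare Algorithm 1 with its competitors.

**Definition 2.** *(Isotropic Certifier). An isotropic certifier makes $m$ queries $\mathbf Y^j=\mathbf f(\mathbf x+\sigma\rho_j\boldsymbol\theta^j)$, where each $\boldsymbol\theta^j$ is a fresh uniform direction. Its transcript consists of its internal randomness, the lengths $\rho_j$, the outputs, and all inner products between the directions. Each $\rho_j\ge0$ is a function of the preceding transcript, and the reported radius $\hat\epsilon$ is a function of the final transcript. The certifier is sound if $\mathbb P\{\hat\epsilon>\epsilon_{\rm true}(\mathbf f)\}\le\beta$ for every model with values in $\mathcal Y$.*

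Inner products determine the directions up to an orthogonal transformation. The definition therefore allows every rotation-invariant use of the samples. Examples are acceptance counts [12], quantiles [5], empirical CDFs [9], additional isotropic noise distributions [7, 10], and the variance and gradient-norm estimates of [15]. Algorithm 1 is itself a sound isotropic certifier.

**Theorem 4.** *(Optimality for Every Model). Let $2\le|\mathcal Y|=K<\infty$. For every sound isotropic certifier with $m$ queries and every model $\mathbf f$ with values in $\mathcal Y$,*
$$\mathbb P\{\hat\epsilon>\epsilon^*_P(\mathbf f)\}\ \le\ \beta+\frac{4m\ln K}{\sqrt d}.\tag{7}$$
*If the lengths $\rho_j$ are chosen before the first query, the last term can be replaced by $m\sqrt{2\ln K/d}$.*

The proof is in Appendix D. Unlike the usual tightness statements, which exhibit one unfavorable model, (7) applies to the model actually being certified, however robust it is. For 32-bit outputs, $\ln K\le23t$.

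**Corollary 2.** *(The Certifiable Radius). Fix $K$, $n$, $\beta$, $r_0>0$ and $0<\xi<1-P$. There is an $M$, independent of $d$ and $\mathbf f$, for which Algorithm 1 satisfies*
$$\min\big\{\epsilon^*_{P+\xi}(\mathbf f),\ \sigma d^{\frac1p-\frac12}r_0\big\}\ \le\ \hat\epsilon\ \le\ \epsilon^*_P(\mathbf f)$$
*with probability at least $1-\beta$, for every model with values in a given set of size $K$. A sound isotropic certifier with $o(\sqrt d)$ queries exceeds $\epsilon^*_P(\mathbf f)$ with probability at most $\beta+o(1)$.*

*Proof.* Let $\mathcal A$ consist of all subsets, and take $M$ so large that $n\omega_{r_0}\le\xi$. Apply Theorems 3 and 4. □

The range $m=o(\sqrt d)$ cannot be enlarged (proof in Appendix E).

**Proposition 3.** *(Sharpness of the Threshold). Let $p=2$. For every $B>1$ there are a binary model with $\epsilon_P^*>0$ and a sound isotropic certifier such that $\mathbb P\{\hat\epsilon\ge B\epsilon^*_P\}\to1$ as $d\to\infty$ and $m/\sqrt d\to\infty$.*

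## 4 Examples

We compare the certificates analytically, with $t=1$, $p=2$ and exact population quantities.

**Linear model.** Let $f(\mathbf x+\sigma\mathbf z)=z_1$ and $N_1=[-1,1]$. This model is already increasing in $\theta_1$ on every sphere, so $H_r^\pm$ is the CDF of $\mathcal N(\pm r,1)$. As $n\to\infty$, both $\mathrm{rad}_P[c]$ and the true radius tend to $\sigma$, for every $\alpha$. The radius (1) tends to
$$\sigma\big(\Phi^{-1}(2\Phi(1)-1)-\Phi^{-1}(1-\alpha)\big).$$
At the value $\alpha=0.35$ used in [12], this is about $0.09\sigma$.

**Pooled quadratic feature.** Let $f(\mathbf x+\sigma\mathbf z)=(\|\mathbf z\|_2^2-d)/\sqrt{2d}$, $N_1=[-\frac12,\frac12]$ and $P\ge\frac12$. Fix $n$ so large that the trimmed mean of $n$ standard Gaussians lies in $N_1$ with probability greater than $P$, and let $d\to\infty$.

The clean output tends in law to $\mathcal N(0,1)$, so its acceptance probability tends to about $0.38$. Since $2k<n$ implies $I^{-1}_{n,\alpha}(P)\ge\frac12$, Theorem 1 gives no certificate.

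The model is constant on spheres, so $H_r^+$ and $H_r^-$ both equal its attacked CDF. The attack changes the output by $(2rZ_1+r^2)/\sqrt{2d}$, which vanishes uniformly for bounded $r$. Hence $\mathrm{rad}_P[c]/\sigma\to\infty$.

Gradients cannot reproduce this gain. Let $Q$ be the clean quantile function, and put $\tilde f(\mathbf x+\sigma\mathbf z)=Q(2\Phi(|z_1|)-1)$. The models $f$ and $\tilde f$ have the same clean law. Both are even in $\mathbf z$, so every smoothed statistic of either has zero gradient at $\mathbf x$. Under $\boldsymbol\delta_r$, the output of $\tilde f$ tends to $\Phi^{-1}(2\Phi(|Z_1+r|)-1)$, which diverges as $r\to\infty$. Thus $\epsilon_{\rm true}(\tilde f)=O(\sigma)$. Any certificate that uses only the clean law and such gradients must also hold for $\tilde f$, so it is $O(\sigma)$ on $f$, even with unlimited samples.

## 5 Related Work

The closest work is [12], which builds on [11]. The second term of (5) uses its binomial argument. Figueiredo et al. [8] extend it to multimodal outputs, and recover the same bound for a single cluster. Chiang et al. [5] certify population quantiles, and Kumar et al. [9] certify means of bounded scores through their CDF. Corollary 1 combines their threshold-wise bound with the monotonicity of $T$.

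The idea that radial information improves smoothing certificates is due to Li et al. [10] and Ettedgui et al. [7], who use additional noise distributions in classification. We determine what this information yields for the finite-sample trimmed mean, and prove that below $\sqrt d$ queries an isotropic certifier can use nothing else.

Mohapatra et al. [13] use gradients for classification. Zhang and Frank [15] use variances and gradients to certify the smoothed mean, and report larger radii than those of [12]. Proposition 3 uses a simplified form of their bound and their estimation method. The comparison of transcripts in Appendix D does not involve the predictor, so it also limits finite-sample certificates for the mean. With many more than $\sqrt d$ queries, neither gradient information nor the spherical profile dominates the other.

Cap rearrangement is a classical symmetrization, and the ordering argument in Proposition 2(ii) is the one used for cores of convex games [14]. Theorem 4 rests on the spherical Brascamp–Lieb inequality [2, 3, 4]. A $\sqrt d$ barrier is also known for testing halfspaces from random samples [1].

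## 6 Conclusion

We strengthened the certificate for $\alpha$-smoothing and identified, for every finite-precision model, the largest radius that isotropic certifiers can prove with $o(\sqrt d)$ queries. Theorem 4 does not cover correlated directions, certifiers that favor particular coordinates, or white-box methods. The estimation rate in Theorem 3 is not optimized, and the exact formula (6) has exponentially many constraints in $K$, unlike the explicit bound (5). We have not evaluated the method on trained networks.

**Broader Impact.** These results can give stronger guarantees for an existing predictor without retraining it. The guarantees apply only within the stated threat model.

## A Robustness and Rearrangement of the Base Model

*Proof of Proposition 1.* Rotating a model about $\mathbf x$ preserves its profile, so we may take $\boldsymbol\delta=\boldsymbol\delta_r$. Put $\chi(\mathbf z)=\mathbb P\{\mathbf f'(\mathbf x+\sigma\mathbf z)\in A\}$. The Gaussian likelihood ratio gives
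$$\nu_{\mathbf f',\boldsymbol\delta_r}(A)=\mathbb E\{L_r(Z_1)\chi(\mathbf Z)\}.$$
Fix $\rho>0$ and choose $s\in[-1,1]$ with $G(s)=\pi(A\mid\rho)$. Since $L_r$ is nondecreasing and $0\le\chi\le1$,
$$\big(\chi(\rho\boldsymbol\theta)-\mathbf 1\{\theta_1\le s\}\big)\big(L_r(\rho\theta_1)-L_r(\rho s)\big)\ge0.$$
The first factor has mean zero over $\boldsymbol\theta$. Averaging over $\boldsymbol\theta$, and then over $\rho=R$, gives the first inequality in (4).

The event $\{G(\theta_1)\le\pi(A\mid R)\}$ has Gaussian measure $\mu(A)$. The same comparison, now between this event and the half-space $\{Z_1\le\Phi^{-1}(\mu(A))\}$, gives the second inequality. This last step is the Neyman–Pearson bound of [6]. □

*Proof of Proposition 2.* (i) Let $Q_\rho$ be the quantile function of $h$ under $\pi(\cdot\mid\rho)$. At the point $\mathbf x+\sigma\rho\boldsymbol\theta$, let $\mathbf f_h$ return a draw from a regular conditional version of $\pi(\cdot\mid\rho)$ given $h=Q_\rho(G(\theta_1))$. If $\rho=0$ or $|\theta_1|=1$, let it agree with $\mathbf f$.

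The variable $G(\theta_1)$ is uniform on $(0,1)$, so $\mathbf f_h\equiv\mathbf f$. Almost surely, the output lies in $\{h\le y\}$ exactly when $G(\theta_1)\le\pi(\{h\le y\}\mid\rho)$. Comparing with (3) proves the claim for $\{h\le y\}$. An increasing limit gives it for $\{h<y\}$, because $G(\theta_1)$ has no atoms.

(ii) For each ordering of $\mathcal Y$, part (i) gives a model whose attacked law agrees with $\lambda_r$ on all initial segments of that ordering. Let $\mathcal Q$ be the convex hull of these finitely many laws. Each member of $\mathcal Q$ equals $\nu_{\mathbf f',\boldsymbol\delta_r}$ for some $\mathbf f'\equiv\mathbf f$, obtained by choosing an ordering at random at each evaluation.

Given $h:\mathcal Y\to[0,1]$, order $\mathcal Y$ by decreasing $h$, and let $\nu_h\in\mathcal Q$ be the corresponding law. Every set $\{h>s\}$ is an initial segment, so
$$\int h\,d\nu_h=\int_0^1\lambda_r(\{h>s\})\,ds\le\int_0^1\nu(\{h>s\})\,ds+\omega=\int h\,d\nu+\omega.$$
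The minimax theorem now gives
$$\min_{\nu'\in\mathcal Q}\mathrm{TV}(\nu',\nu)=\max_{h\in[0,1]^{\mathcal Y}}\ \min_{\nu'\in\mathcal Q}\int h\,d(\nu'-\nu)\le\omega.\qquad\square$$

## B Certification of $\mathbf g_\alpha$

Write $\mathbb P_H$ for probability under $n$ independent draws from a CDF $H$.

**Lemma 1.** *Let $\omega\ge0$. If $H\ge H'-\omega$ everywhere, then $\mathbb P_H\{T>b\}\le\mathbb P_{H'}\{T>b\}+n\omega$. If $H\le H'+\omega$ everywhere, then $\mathbb P_H\{T<a\}\le\mathbb P_{H'}\{T<a\}+n\omega$.*

*Proof.* The function $T$ is continuous and nondecreasing in each argument. With all but one argument fixed, the set $\{T>b\}$ is therefore empty, the whole line, or a ray $(y,\infty)$. Its mass under $H$ exceeds its mass under $H'$ by at most $\omega$. Replace the $n$ marginals one at a time. The second claim is symmetric. □

*Proof of Theorem 2.* (a) Let $\mathbf f'\equiv\mathbf f$ and $\|\boldsymbol\delta\|_2=\sigma r$. By Proposition 1, the CDF of the $i$th attacked output lies between $H^+_{r,i}$ and $H^-_{r,i}$. Lemma 1 with $\omega=0$ bounds the failure probability of that output by $u_i(r)+v_i(r)$.

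Each evaluation also lies in $N_i$ with probability at least $q_i(r)$. If at most $k$ evaluations lie outside $N_i$, they are all trimmed, and $T\in N_i$. This event has probability at least $I_{q_i(r)}(n-k,k+1)$. Hence $w\le c$.

If $\sigma d^{1/p-1/2}r$ is at most (1), then (4) gives
$$q_i(r)\ge\Phi\big(\Phi^{-1}(\underline{p_{A_i}})-r\big)\ge I^{-1}_{n,\alpha}(P)\quad\text{for all }i.$$
Thus $c(r)\le1-P$, and $\mathrm{rad}_P[c]$ is at least (1).

(b) Proposition 2(i) with $h(\mathbf Y)=\pm Y_i$ gives models with the profile of $\mathbf f$ whose $i$th attacked CDF is $H^\pm_{r,i}$. Hence $w\ge\max\{u_i,v_i\}$ for every $i$, and $c\le2w$. If $N_i$ is a half-line, one of $u_i,v_i$ is zero. When this holds for every $i$, we get $c\le w$.

(c) By Proposition 1, every attacked law is feasible in (6). By Proposition 2(ii) with $\omega=0$, every feasible law is an attacked law. The maximum exists by compactness.

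(d) The function $w$ bounds the failure probability of every $\mathbf f'\equiv\mathbf f$, so $\epsilon_{\rm true}(\mathbf f')\ge\epsilon^*_P(\mathbf f)$.

Conversely, let $\epsilon>\epsilon^*_P(\mathbf f)$. By (2), there is $s>0$ with $\sigma d^{1/p-1/2}s\le\epsilon$ and $w(s)>1-P$. Some $\mathbf f'\equiv\mathbf f$ therefore fails with probability greater than $1-P$ at a perturbation $\boldsymbol\delta$ of Euclidean length $\sigma s$. Rotate $\mathbf f'$ and $\boldsymbol\delta$ together so that $\boldsymbol\delta$ is parallel to $(1,\dots,1)$. Then $\|\boldsymbol\delta\|_p=\sigma d^{1/p-1/2}s\le\epsilon$, so the rotated model has true radius at most $\epsilon$. □

## C Estimation of the Certificate

*Proof of Theorem 3.* Define
$$J_A(z)=\mathbb P\{Z_1>z,\ G(\theta_1)\le\pi(A\mid R)\}=\mathbb E\big\{\big(\pi(A\mid R)-G(z/R)\big)_+\big\}.$$
For $r>0$ we have $L_r(-\infty)=0$, so Fubini's theorem gives $\lambda_r(A)=\int L_r'(z)J_A(z)\,dz$.

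Let $\tilde J_A$ be defined like $\hat J_A$, with $\pi(A\mid R_l)$ in place of $\hat\pi_l(A)$. Let $z_j=\Phi^{-1}(j/M)$ for $0\le j\le M$. By Hoeffding's inequality, each of the $2M|\mathcal A|$ bounds
$$|\hat\pi_l(A)-\pi(A\mid R_l)|\le\tau\quad(1\le l\le M),\qquad|\tilde J_A(z_j)-J_A(z_j)|\le\tau\quad(0\le j<M)$$
fails with probability at most $2e^{-2M\tau^2}$. They all hold with probability at least $1-\beta$, and we work on this event.

Both $J_A$ and $\tilde J_A$ are nonincreasing and vanish at $z_M=\infty$. The function $J_A$ changes by at most $1/M$ between consecutive grid points. Hence $|\tilde J_A-J_A|\le\tau+1/M$ everywhere, and so $|\hat J_A-J_A|\le\eta$. Since $J_A(z)\le\Phi(-z)$,
$$0\le J_A(z)-\big(\hat J_A(z)-\eta\big)_+\le\min\{2\eta,\Phi(-z)\}.$$
The integral of the right-hand side against $L_r'$ equals $\mathbb E\{L_r(Z_1)\mathbf 1\{Z_1>-\Phi^{-1}(2\eta)\}\}=\omega_r$. Therefore
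$$\lambda_r(A)-\omega_r\le\hat\lambda_r(A)\le\lambda_r(A)\qquad\text{for all }A\in\mathcal A,\ r>0.\tag{8}$$

(a) By (8) and Proposition 1, every law in the definition of $w(r)$ is feasible in step 4.

(b) By (8) and Proposition 2(ii), every feasible law is within total variation $\omega_r$ of a law in the definition of $w(r)$. The function $\mathrm{Fail}$ is $n$-Lipschitz in total variation.

(c) By (8), the $i$th marginal CDF of a feasible law lies between $H^+_{r,i}-\omega_r$ and $H^-_{r,i}+\omega_r$. Apply both parts of Lemma 1. □

## D Optimality for Every Model

Let $\Pi_E$ be the orthogonal projection onto a subspace $E$. We use the following theorem of [3], also stated in [2, Section 3.1]. Suppose that $c_l>0$, that $\sum_lc_l\Pi_{E_l}\preceq\mathbf I$, and that each measurable $F_l\ge0$ depends only on $\Pi_{E_l}\boldsymbol\theta$. Then
$$\mathbb E\Big\{\prod_lF_l^{c_l/2}\Big\}\le\prod_l\big(\mathbb E\{F_l\}\big)^{c_l/2}.\tag{9}$$

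Write $\mathrm{MI}$ for mutual information, and put
$$\mathcal I(\rho,E)=\mathrm{MI}\big(\mathbf f(\mathbf x+\sigma\rho\boldsymbol\theta);\,\Pi_E\boldsymbol\theta\big).$$

**Lemma 2.** *If $\mathbf f$ takes at most $K$ values, then for every fixed $\rho$ and every random nonzero subspace $E$,*
$$\mathbb E\{\mathcal I(\rho,E)\}\le2\ln K\,\|\mathbb E\{\Pi_E\}\|_{\rm op}.$$

*Proof.* Let $\mathbf Y=\mathbf f(\mathbf x+\sigma\rho\boldsymbol\theta)$, and take $c_l,E_l$ as in (9). For a value $\mathbf y$ of positive probability, let $F$ be the density of $\boldsymbol\theta$ given $\mathbf Y=\mathbf y$, relative to the uniform law. Put $F_l=\mathbb E\{F\mid\Pi_{E_l}\boldsymbol\theta\}$. These functions are bounded and have mean one. Jensen's inequality and (9) give
$$\sum_l\frac{c_l}2\mathbb E\{F\ln F_l\}-\mathbb E\{F\ln F\}\le\ln\mathbb E\Big\{\prod_lF_l^{c_l/2}\Big\}\le0.$$
Since $\mathbb E\{F\ln F_l\}=\mathbb E\{F_l\ln F_l\}$, averaging over $\mathbf y$ yields
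$$\sum_lc_l\,\mathcal I(\rho,E_l)\le2\,\mathrm{MI}(\mathbf Y;\boldsymbol\theta)\le2\ln K.$$
Apply this to independent copies $E_1,\dots,E_N$ of $E$, with every $c_l$ equal to $\|\sum_j\Pi_{E_j}\|_{\rm op}^{-1}$. We obtain
$$\frac1N\sum_l\mathcal I(\rho,E_l)\le2\ln K\,\Big\|\frac1N\sum_l\Pi_{E_l}\Big\|_{\rm op}.$$
The law of large numbers completes the proof. □

*Proof of Theorem 4.* We may assume $m\le d$, since otherwise both bounds exceed one. Let $\mathbf f^\circ$ be the model that returns a fresh draw from $\pi(\cdot\mid\rho)$ at every point $\mathbf x+\sigma\rho\boldsymbol\theta$. It depends only on the profile of $\mathbf f$. Let $\mathbb P_{\mathbf f}$ and $\mathbb P_\circ$ be the laws of the final transcript under $\mathbf f$ and $\mathbf f^\circ$.

*Step 1: the chain rule.* Let $\mathcal T_{j-1}$ be the transcript before query $j$. Put
$$C_j=(\langle\boldsymbol\theta^j,\boldsymbol\theta^l\rangle)_{l<j},\qquad E_j=\mathrm{span}(\boldsymbol\theta^1,\dots,\boldsymbol\theta^{j-1}).$$
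Given $\mathcal T_{j-1}$ and the earlier directions, the law of $C_j$ depends only on their Gram matrix, which is part of $\mathcal T_{j-1}$. The conditional law of $(\rho_j,C_j)$ given $\mathcal T_{j-1}$ is therefore the same for all models. Hence
$$\mathrm{KL}(\mathbb P_{\mathbf f}\|\mathbb P_\circ)=\sum_{j=1}^m\mathbb E\Big\{\mathrm{KL}\big(\mathrm{law}(\mathbf Y^j\mid\mathcal T_{j-1},C_j)\,\big\|\,\pi(\cdot\mid\rho_j)\big)\Big\},$$
where expectations are under $\mathbf f$.

By convexity of KL, conditioning also on $\boldsymbol\theta^1,\dots,\boldsymbol\theta^{j-1}$ can only increase each term. Given these directions and $\mathcal T_{j-1}$, the direction $\boldsymbol\theta^j$ is uniform, and observing $C_j$ is equivalent to observing $\Pi_{E_j}\boldsymbol\theta^j$. The term $j=1$ is zero. Applying Lemma 2 conditionally on $\rho_j$ gives
$$\mathrm{KL}(\mathbb P_{\mathbf f}\|\mathbb P_\circ)\le\sum_{j=2}^m\mathbb E\{\mathcal I(\rho_j,E_j)\}\le2\ln K\sum_{j=2}^m\mathbb E\{\|\Sigma_j\|_{\rm op}\},\qquad\Sigma_j=\mathbb E\{\Pi_{E_j}\mid\rho_j\}.\tag{10}$$

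*Step 2: the cost of adaptivity.* Put $\ell=j-1$. By rotation invariance, $E_j$ is a uniform $\ell$-dimensional subspace. It is independent of the pair formed by the internal randomness and the Gram matrix of the first $\ell$ directions. The length $\rho_j$ is a function of this pair and of $\ell$ outputs, each with at most $K$ values. Therefore
$$\mathrm{MI}(E_j;\rho_j)\le\ell\ln K.$$

For a fixed unit vector $\mathbf s$, the variable $X=\|\Pi_{E_j}\mathbf s\|_2^2$ has the law of $\theta_1^2+\dots+\theta_\ell^2$. Its product with an independent $\chi^2_d$ variable is $\chi^2_\ell$. Jensen's inequality then gives
$$\mathbb E\{e^{dX/4}\}\le\mathbb E\{e^{\chi_\ell^2/4}\}=2^{\ell/2}.$$

Choose measurably a top unit eigenvector $\mathbf s(\rho_j)$ of $\Sigma_j$. Apply the Donsker–Varadhan inequality to the joint law of $(E_j,\rho_j)$ and the product of its marginals. This gives
$$\frac d4\,\mathbb E\{\|\Sigma_j\|_{\rm op}\}=\frac d4\,\mathbb E\{\|\Pi_{E_j}\mathbf s(\rho_j)\|_2^2\}\le\mathrm{MI}(E_j;\rho_j)+\frac\ell2\ln2\le\frac32\,\ell\ln K.$$
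Substituting into (10), we get $\mathrm{KL}(\mathbb P_{\mathbf f}\|\mathbb P_\circ)\le6m^2(\ln K)^2/d$.

If the lengths are chosen in advance, then $\Sigma_j=(\ell/d)\mathbf I$. In that case (10) is at most $m^2\ln K/d$.

*Step 3: soundness.* Let $\mathbf f'\equiv\mathbf f$. On every sphere its output lies in $\mathcal Y$ almost surely, so we may assume that it takes values in $\mathcal Y$. Steps 1 and 2 apply to $\mathbf f'$ with the same $\mathbb P_\circ$. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}(\mathbb P_{\mathbf f},\mathbb P_{\mathbf f'})\le\kappa,$$
where $\kappa=2\sqrt3\,m\ln K/\sqrt d$ in general, and $\kappa=m\sqrt{2\ln K/d}$ for lengths chosen in advance. Soundness for $\mathbf f'$ implies
$$\mathbb P_{\mathbf f}\{\hat\epsilon>\epsilon_{\rm true}(\mathbf f')\}\le\beta+\kappa.$$
By Theorem 2(d), there is a sequence of such models whose true radii are nonincreasing and converge to $\epsilon^*_P(\mathbf f)$. The corresponding events increase to $\{\hat\epsilon>\epsilon^*_P(\mathbf f)\}$. Since $2\sqrt3<4$, the theorem follows. □

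## E Sharpness of the Threshold

*Proof of Proposition 3.* Take $\mathcal Y=\{0,1\}$, $N_1=(-\infty,\frac12]$, $n=1$, $\alpha=0$ and $P=\frac12$. Let $f$ return $0$ with probability $\frac12+\Delta$, regardless of its input. As $d\to\infty$, we have $R/\sqrt d\to1$ in probability, and so
$$1-w(r)=\lambda_r(\{0\})\to\Phi\big(\Phi^{-1}(\tfrac12+\Delta)-r\big).$$
Together with (4), this shows that $\epsilon^*_P(f)/\sigma$ is positive and tends to $\Phi^{-1}(\frac12+\Delta)=O(\Delta)$.

We now construct the certifier. For an arbitrary binary model $f'$, let $\chi(\mathbf z)=\mathbb P\{f'(\mathbf x+\sigma\mathbf z)=0\}$, $q=\mathbb E\{\chi(\mathbf Z)\}$ and $\boldsymbol\gamma=\mathbb E\{\mathbf Z\chi(\mathbf Z)\}$. The variable $L_r(Z_1)-1-rZ_1$ has mean zero and variance $e^{r^2}-1-r^2$. Since $|\chi-\frac12|\le\frac12$, a rotation and the Cauchy–Schwarz inequality show that the acceptance probability at distance $\sigma r$ is at least
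$$q-r\|\boldsymbol\gamma\|_2-\tfrac12\sqrt{e^{r^2}-1-r^2}.\tag{11}$$

Make $m$ independent Gaussian queries. The fraction of zero outputs is unbiased for $q$ and has variance at most $1/(4m)$. The U-statistic
$$\frac1{m(m-1)}\sum_{j\ne l}\langle\mathbf Z^j,\mathbf Z^l\rangle\,\mathbf 1\{Y^j=Y^l=0\}$$
is unbiased for $\|\boldsymbol\gamma\|_2^2$. Its kernel has second moment at most $d$, and the conditional mean of the kernel given one sample has second moment at most $\|\boldsymbol\gamma\|_2^2\le1$. Its variance is therefore at most $4/m+2d/(m(m-1))$.

Chebyshev's inequality gives a lower confidence bound for $q$ and an upper confidence bound for $\|\boldsymbol\gamma\|_2$, each failing with probability at most $\beta/2$. Insert them in (11), and report $\sigma$ times the largest $r$ for which the result is at least $\frac12$, or $0$ if there is none. This certifier is sound and isotropic.

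For the model $f$, we have $\boldsymbol\gamma=\mathbf 0$, and both confidence bounds are consistent when $m/\sqrt d\to\infty$. Thus $\hat\epsilon/\sigma$ converges in probability to the positive root of $e^{r^2}-1-r^2=4\Delta^2$. This root is of order $\sqrt\Delta$, so it exceeds $B\,\Phi^{-1}(\frac12+\Delta)$ once $\Delta$ is small enough. □
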